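# Excess-Leverage Intervals: Minimax-Optimal Individual Inference for Mixed-Effects Bandits in Mobile Health

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health algorithms pool data by modeling a treatment effect as a user effect plus a time effect. With $N$ users, $T$ time points and $d$ features, the standard confidence ellipsoid for adaptively collected data does not shrink in this model. We give closed-form intervals that simultaneously cover the effect of every treatment at every decision, under any sampling policy and any endogenous contexts. Their average half-width is $\tilde O(d^{3/2}\sqrt{1/N+1/T})$, with no exploration condition. We prove that this rate is minimax optimal over recruitment schedules, up to logarithms.

The intervals yield a bandit algorithm that, with high probability, never gives a harmful treatment more than the mandatory minimum probability. Its regret is minimax optimal among such algorithms, in the same sense. We also show that a correction to existing intervals is necessary: the RoME algorithm of Huch et al. (2024) has linear regret on instances that satisfy every assumption of its published regret theorem.

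## 1 Introduction

A mobile health (mHealth) trial observes each user once at each time point. To personalize treatment, an algorithm must therefore judge an effect that it has never measured. Mixed-effects bandits do so with the model
$$\text{effect of treatment}=x^\top(\theta^{\rm shared}+\theta^{\rm user}_i+\theta^{\rm time}_t),$$
where $x\in\mathbb R^d$ describes the context and the treatment (Tomkins et al., 2021; Huch et al., 2024). The basic statistical question is how well this individual effect can be known when the decision is made.

The data are adaptive in two ways. Treatments depend on every user's earlier outcomes, and contexts, such as recent step counts, are often earlier outcomes themselves. The general bound of Abbasi-Yadkori et al. (2011) allows for this by multiplying the standard error by roughly $\sqrt{(N+T)d}$. That factor cancels all the precision gained from the data.

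Huch et al. (2024) proposed paying only for the local dimension $d$. Their RoME algorithm multiplies the standard error by $\tilde O(\sqrt d)$, and they state a regret bound of $\tilde O(d^{3/2}\sqrt K)$ over $K$ recruitment stages. The bound uses two high-level conditions on the realized design, their Assumptions 8 and 9. They ask for primitive replacements, particularly when there are several treatments.

We show that RoME's intervals can fail even under those conditions, and we find what should replace them. Let $\ell$ be the leverage (nominal variance) of the estimated effect. Let $\ell_1$ and $\ell_2$ be the leverages of the user effect and the time effect when all other parameters are known. With $\beta=\tilde O(\sqrt d)$, a valid half-width is
$$\beta\Big(\sqrt{\ell_1}+\sqrt{\ell_2}+\sqrt{(N+T)(\ell-\ell_1-\ell_2)}\Big).$$
Only the *excess leverage* $\ell-\ell_1-\ell_2$ pays for the full dimension. A determinant inequality shows that little excess leverage can accumulate over a trial, however the data are collected.

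Our contributions are:

1. **Intervals.** We obtain simultaneous intervals with average half-width $\tilde O(d^{3/2}\sqrt{1/N+1/T})$. Further crossed factors, such as calendar day, are allowed (Theorem 1).
2. **Regret.** We attain the rate stated for RoME, for any number of treatments and without its design assumptions, while guarding against harm at every decision (Theorem 2).
3. **Optimality.** We prove matching lower bounds for width and regret, including the exponent of $d$ (Theorem 3). Fixed designs permit half-width $\tilde O(\sqrt{d(1/N+1/T)})$, so the price of arbitrary adaptivity is a factor of $d$.
4. **A counterexample.** RoME can have linear regret unless its multiplier is nearly $\sqrt K$ (Theorem 4).

## 2 Related Work

Greenewald et al. (2017) introduced action centering and clipped treatment probabilities for mHealth. Tomkins et al. (2021) added user and time effects, and Huch et al. (2024) combined these with a doubly robust pseudo-reward, which we use. Qian et al. (2020) explain why endogenous covariates complicate mixed models.

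In general linear models, adaptivity can inflate the error of one coordinate by the square root of the full dimension (Khamaru et al., 2021; Lattimore, 2023). Lin et al. (2023) avoid this cost when all but a few covariates are i.i.d. In our setting every covariate may be adaptive.

For panels, Jochmans and Weidner (2019) compare the variance of a fixed effect with its local approximation under a fixed design. Yan and Wainwright (2024) give entrywise intervals under nonadaptive staggered adoption. Dwivedi et al. (2022) treat adaptive policies in latent factor models under exploration conditions, and Zhang et al. (2022) study population-level inference after pooling. We know of no earlier shrinking intervals for user-by-time effects under arbitrary adaptive contexts.

In the bandit literature, the layered methods of Auer (2002) and Chu et al. (2011) have narrow intervals but require contexts fixed in advance. Regression-oracle methods allow adaptive contexts (Foster and Rakhlin, 2020; Zhu et al., 2022), and Jin (2026) determines the minimax regret for general adaptive action sets. For unconstrained regret, the oracle methods have a better dependence on $d$ than ours. They control errors only on average, so they provide neither intervals nor a guarantee for each decision. Joseph et al. (2016) first related such guarantees to confidence intervals, in the setting of fairness.

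Several of our tools have precedents. Downweighting high-leverage observations appears in He et al. (2022). Jin (2026) hides information by correlating features with the posterior error, as our Theorem 3 does. Theorem 4 adapts the sign-selection bias of Lattimore (2023) to a panel. Hamidi and Bayati (2020) showed that uninflated Thompson sampling can fail in general linear bandits.

## 3 Setting

### 3.1 Problem Statement

There are $r\ge2$ factors, and factor $f$ has $n_f$ levels. Each level $v$ has an unknown effect $\theta_v\in\mathbb R^d$. A shared effect is absorbed into the first factor. Define
$$n=\sum_f n_f,\qquad M=\sum_{f<f'}n_fn_{f'},\qquad L=\log(4M/\delta),$$
where $\delta\in(0,1)$. With only users and times, $n=N+T$ and $M=NT$.

Decision $s$ involves one level $v_{s,f}$ of each factor and a feature vector $x_s$. Its outcome is
$$Y_s=\mu_s(x_s)+\epsilon_s,\qquad \mu_s(x)=x^\top\sum_{f=1}^r\theta_{v_{s,f}}. \tag{1}$$
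The filtration $(\mathcal F_s)$ contains the past and the current levels and features.

**Assumption 1.** Two different decisions have at most one level in common.

**Assumption 2.** All effects and all features have Euclidean norm at most $1$.

**Assumption 3.** For all real $u$, $\mathbb E[e^{u\epsilon_s}\mid\mathcal F_s]\le e^{u^2/2}$.

For users and times, Assumption 1 says that each pair occurs at most once. In general it implies that there are at most $M$ decisions. Other known bounds in Assumptions 2 and 3 are handled by rescaling.

Nothing else is assumed. Recruitment, dropout and features may depend on the whole history and on $\theta$. An *instance* is a value of $\theta$ together with such a mechanism.

In the *staged recruitment* of Huch et al. (2024), stage $k\le K$ visits $(i,t)=(1,k),(2,k-1),\dots,(k,1)$. Assumption 1 still holds if the calendar day $k=i+t-1$ is included as a third factor. In *simultaneous recruitment*, users $1,\dots,N$ are visited at time $1$, then at time $2$, and so on.

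### 3.2 Treatment Decisions and Pseudo-Rewards

In the bandit problem, decision $s$ offers a control arm $0$ and treatments $a=1,\dots,q$ with features $x_s(a)$. The algorithm selects a treatment $\bar A_s$ and a probability
$$p_s\in[p_-,p_+]=[1-\pi_{\max},\,1-\pi_{\min}]\subset(0,1).$$
It plays $A_s=\bar A_s$ with probability $p_s$ and $A_s=0$ otherwise. Write $x_s=x_s(\bar A_s)$, and include $\bar A_s$ and $p_s$ in $\mathcal F_s$.

**Assumption 4.** The reward is $R_s=b_s+\mathbf 1\{A_s>0\}\mu_s(x_s)+\xi_s$. The baseline $b_s$ and a working model $\hat m_s(\cdot)$ are $\mathcal F_s$-measurable and bounded by $B$. Given $\mathcal F_s$ and $A_s$, the error $\xi_s$ is mean zero and $1$-sub-Gaussian.

The pseudo-reward is
$$\tilde R_s=\hat m_s(\bar A_s)-\hat m_s(0)+\{R_s-\hat m_s(A_s)\}\left(\frac{\mathbf 1\{A_s>0\}}{p_s}-\frac{\mathbf 1\{A_s=0\}}{1-p_s}\right).$$
Its conditional mean is $\mu_s(x_s)$. Conditioning on $A_s$ and then applying Hoeffding's lemma shows that its error is sub-Gaussian with scale
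$$\sigma_0=\frac{2B+r+1}{\min(p_-,1-p_+)}.$$
Thus $\tilde R_s/\sigma_0$ follows model (1) with effects $\theta_v/\sigma_0$.

Let $\Psi(y)=\max(p_-y,p_+y)$. The regret of decision $s$ is
$$\mathrm{reg}_s=\Psi\big(\max_a\mu_s(x_s(a))\big)-p_s\mu_s(x_s).$$
Under staged recruitment, Huch et al. study $\mathrm{Regret}_K=\sum_{k\le K}k^{-1}\sum_{s\in\text{stage }k}\mathrm{reg}_s$.

**Definition 1.** An algorithm is *$\delta$-cautious* if, on every instance, with probability at least $1-\delta$, every decision with $p_s>p_-$ has $\mu_s(x_s)\ge0$.

## 4 Interval Components

### 4.1 Estimation via Weighted Least Squares

Let $\nu$ be the number of levels seen so far, including the current ones. We work in the corresponding $\nu d$ coordinates. Let $\phi=\phi_s(x)$ contain $x$ in each of the $r$ current blocks and zeros elsewhere, and write $\phi_s=\phi_s(x_s)$. For $\mathcal F_u$-measurable weights $\omega_u\in(0,1]$, set
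$$V=I+\sum_{u<s}\omega_u\phi_u\phi_u^\top,\qquad \hat\theta=V^{-1}\sum_{u<s}\omega_u\phi_uY_u.$$
Let $D$ be the block-diagonal part of $V$, with one $d\times d$ block $D_v$ for each level.

### 4.2 Excess Leverage

The joint, local and excess leverages of $x$ are
$$\ell=\phi^\top V^{-1}\phi,\qquad \ell_f=x^\top D_{v_{s,f}}^{-1}x,\qquad X=\ell-\sum_f\ell_f.$$
We show in Appendix A that $X\ge0$. The *excess-leverage interval* is
$$\phi^\top\hat\theta\ \pm\ \beta\Big(\sum_f\sqrt{\ell_f}+\sqrt{\nu X}\Big), \tag{2}$$
where $J=\lceil\log_2M\rceil$ and
$$\beta=1+\sqrt{d\log(1+M)+2\log\{(J+1)(n+1)/\delta\}}.$$

Lemma 2 bounds the accumulated excess leverage by sums of *products* of local leverages. For example, suppose that $\ell_1\approx d/t$ and $\ell_2\approx d/i$ under staged recruitment. The leverages then sum to about $Kd\log K$, while their products sum to only $O(d^2\log^2K)$. This gap pays for the factor $\nu$ in (2).

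### 4.3 Leverage Caps

Arbitrary contexts can make several local leverages large at once. We therefore keep $J+1$ weighted fits. Fit $j\in\{0,\dots,J\}$ uses the cap $\tau_j=2^{-j}/n$ and the weights
$$\omega_s=\min\Big\{1,\ \frac{\tau_j}{\sum_f\ell_{s,f}/n_f}\Big\}, \tag{3}$$
where $\ell_{s,f}$ is that fit's local leverage at $x_s$. We set $\omega_s=1$ if $x_s=0$. A small cap limits the excess leverage but downweights more observations. These two effects balance at every scale.

## 5 Algorithms and Upper Bounds

### 5.1 Confidence Intervals

**Algorithm 1 (intervals).** At decision $s$:

1. For a queried $x$, return the shortest interval $I_s(x)$ among $[-r,r]$ and the $J+1$ intervals (2).
2. After observing $(x_s,Y_s)$, update each fit with its weight (3).

Each decision requires $J+1$ rank-one updates of a joint inverse matrix. Let $w_s$ be the half-width of $I_s(x_s)$. Below, $C_r$ depends only on $r$.

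**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, we have $\mu_s(x)\in I_s(x)$ for all $s$ and all $\|x\|\le1$. On every sample path,*
$$\sum_s w_s\le C_r\,d^{3/2}L^{5/2}\sqrt{nM}.$$
*If an initial segment of decisions involves at most $\rho n_f$ levels of each factor $f$, where $\rho\le1$, then its sum is at most $\rho^{3/2}$ times this bound.*

For a full $N\times T$ panel, the average half-width is therefore
$$O\big(d^{3/2}L^{5/2}\sqrt{1/N+1/T}\big).$$
For comparison, the standard ellipsoid around $\hat\theta$ has radius at least $\sqrt\nu$, and $\ell\ge\|x\|^2/\nu$. Its half-width never falls below $\|x\|$.

### 5.2 Regret Bound

**Algorithm 2 (cautious optimism).** Run Algorithm 1 on the outcomes $\tilde R_s/\sigma_0$. At decision $s$:

1. Select the treatment $\bar A_s$ whose interval has the largest upper endpoint.
2. Set $p_s=p_+$ if that interval's lower endpoint is positive, and $p_s=p_-$ otherwise.

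**Theorem 2.** *Under Assumptions 1, 2 and 4, Algorithm 2 is $\delta$-cautious. With probability at least $1-\delta$,*
$$\sum_s\mathrm{reg}_s\le C_r\sigma_0\,d^{3/2}L^{5/2}\sqrt{nM}.$$
*Under staged recruitment, with or without calendar effects, the same event gives*
$$\mathrm{Regret}_K\le C\sigma_0\,d^{3/2}L^{5/2}\sqrt K.$$

These bounds do not depend on the number of treatments or on the complexity of the baseline. Bounded effects take the place of Assumptions 8 and 9 of Huch et al. Both theorems are proved in Appendix A.

## 6 Lower Bounds

### 6.1 Minimax Optimality

**Theorem 3.** *Let $r=2$, $d\ge1$ and $N\ge T$, with simultaneous recruitment. There is an absolute constant $c>0$ such that the following hold with*
$$w_\star=\frac{c}{\log(3N)}\min\Big\{1,\ d^{3/2}\sqrt{1/N+1/T}\Big\}.$$

*(a) Suppose that a rule issues an interval before each outcome, and covers $\mu_s(x_s)$ with probability at least $0.9$ for each $s$ and each instance. Then its expected average half-width is at least $w_\star$ on some instance.*

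*(b) Every $0.1$-cautious algorithm has expected total regret at least $(p_+-p_-)NTw_\star$ on some instance with $q=1$.*

For $N<T$, exchange the roles of users and times. The trivial half-width is $2$, so Theorems 1–3 determine both minimax rates up to logarithms for all $N$, $T$ and $d$.

The proof, in Appendix B, shows where $d^{3/2}$ comes from. A user effect is uncertain by $\sqrt{d/T}$ in each coordinate. A context aligned with this error can hide a change of $d/\sqrt T$ in one outcome. A change in the current time effect can be another $\sqrt d$ times larger at the current user than at the preceding users.

### 6.2 Linear Regret of RoME

RoME fits shared, user and time effects to the pseudo-rewards by ridge regression. It uses a penalty $\gamma$, optional network penalties, and weights $\tilde\sigma^2=p(1-p)$. It then samples
$$\tilde\theta_{i,t}=\hat\theta_{i,t}+\beta_{i,t}\underline V_{i,t}^{-1/2}\zeta_{i,t}.$$
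Here $\underline V_{i,t}^{-1}$ is the nominal covariance of $\hat\theta_{i,t}$, and $\zeta_{i,t}$ is an independent perturbation with sub-Gaussian tails. RoME selects the treatment that maximizes $x^\top\tilde\theta_{i,t}$. Its control probability is $\Pr(x^\top\tilde\theta_{i,t}<0)$, clipped to $[\pi_{\min},\pi_{\max}]$.

Its Assumption 8 bounds the effect of the penalty on the estimate. Its Assumption 9 requires $\underline V_{i,t}\succ\alpha\min(i,t)I$.

**Theorem 4.** *Fix $\gamma>0$ and $0<\pi_{\min}<\pi_{\max}<1$. Suppose that RoME's multipliers are bounded by a deterministic sequence that is $o(\sqrt{K/\log K})$. There is $c>0$ such that, for every sufficiently large multiple $K$ of $32$, some instance with $d=q=2$ has both of the following properties.*

*(a) All assumptions of Theorem 1 of Huch et al. (2024) hold, with constants independent of $K$.*

*(b) With probability at least $0.9$, RoME has $\mathrm{Regret}_K\ge cK$.*

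RoME's multipliers are polylogarithmic in $K$, so its regret theorem is false as stated. The gap is in Lemma 6 of that paper. It applies a martingale inequality to past features premultiplied by the current inverse Gram matrix, and those vectors are not predictable.

The instance, given in Appendix C, has zero random effects, a zero baseline and an exact working model. The failure comes from endogenous contexts. It concerns the guarantee and does not contradict the empirical results reported for RoME.

## 7 Discussion

In a crossed panel, individual effects can be certified at the parametric rate, on average over decisions, however the data were collected. The intervals need no knowledge of the policy that chose the features. They can therefore also monitor another algorithm, provided its treatment probabilities are recorded and clipped.

Three limitations remain. First, the exponent $3/2$ is optimal in the worst case over schedules. For staged recruitment specifically, the argument of Appendix B.1 shows that $\sqrt K$ is optimal for cautious algorithms, but the best exponent of $d$ is open. Second, our intervals do not use network information, which could shorten them. Third, we have not optimized the logarithmic factors or studied finite-sample performance empirically.

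## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Dwivedi, R., Tian, K., Tomkins, S., Klasnja, P., Murphy, S., and Shah, D. (2022). Counterfactual inference for sequential experiments. arXiv preprint.
- Foster, D., and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Greenewald, K., Tewari, A., Klasnja, P., and Murphy, S. (2017). Action centered contextual bandits. *NeurIPS*.
- Hamidi, N., and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv preprint.
- He, J., Zhou, D., Zhang, T., and Gu, Q. (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
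- Horn, R., and Johnson, C. (2013). *Matrix Analysis*, 2nd edition. Cambridge University Press.
- Huch, E., Shi, J., Abbott, M., Golbus, J., Moreno, A., and Dempsey, W. (2024). RoME: A robust mixed-effects bandit algorithm for optimizing mobile health interventions. *NeurIPS*. arXiv:2312.06403.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Jochmans, K., and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica*.
- Joseph, M., Kearns, M., Morgenstern, J., and Roth, A. (2016). Fairness in learning: Classic and contextual bandits. *NeurIPS*.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
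- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
- Qian, T., Klasnja, P., and Murphy, S. (2020). Linear mixed models with endogenous covariates. *Statistical Science*.
- Tomkins, S., Liao, P., Klasnja, P., and Murphy, S. (2021). IntelligentPooling: Practical Thompson sampling for mHealth. *Machine Learning*.
- Yan, Y., and Wainwright, M. (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.
- Zhang, K., Janson, L., and Murphy, S. (2022). Statistical inference after adaptive sampling for longitudinal data. arXiv preprint.
- Zhu, Y., Foster, D., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.

## Appendix A. Upper Bounds

### A.1 Preliminaries

We use two published results.

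*Self-normalized bound* (Abbasi-Yadkori et al., 2011, Theorem 1). Let $z_u$ be predictable vectors and let $\eta_u$ be conditionally mean-zero, $1$-sub-Gaussian errors. Put $W_s=I+\sum_{u<s}z_uz_u^\top$. With probability at least $1-\delta'$, for all $s$,
$$\Big\|\sum_{u<s}\eta_uz_u\Big\|^2_{W_s^{-1}}\le\log\det W_s+2\log(1/\delta').$$

*Fischer's inequality* (Horn and Johnson, 2013, Section 7.8). If $V\succ0$ has block-diagonal part $D$, then $\det V\le\det D$.

### A.2 Coverage

**Lemma 1.** *We always have $X\ge0$. With probability at least $1-\delta$, interval (2) contains $\mu_s(x)$ for every fit, every $s$ and every $x$.*

*Proof.* We have $\hat\theta-\theta=V^{-1}g$, where $g=\sum_{u<s}\omega_u\epsilon_u\phi_u-\theta$.

Apply the self-normalized bound with errors $\sqrt{\omega_u}\epsilon_u$ and $\delta'=\delta/\{(J+1)(n+1)\}$. For each fit, apply it once to the vectors $\sqrt{\omega_u}\phi_u\in\mathbb R^{nd}$ and once to each of their $n$ blocks. Unseen levels contribute nothing to the sums or the log-determinants. Moreover,
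$$\log\det D_v\le d\log(1+M),\qquad \log\det V\le\nu d\log(1+M).$$
Since $\|\theta_v\|\le1$, with probability at least $1-\delta$ the following hold at all times:
$$\|g_v\|_{D_v^{-1}}\le\beta\ \text{ for every }v,\qquad \|g\|_{V^{-1}}\le\beta\sqrt\nu. \tag{4}$$

Put $h=D^{-1}\phi$, which is supported on the current levels. By Assumption 1, no earlier decision involves two of these levels. The blocks of $V$ between them therefore vanish, so $h^\top Vh=h^\top\phi=\sum_f\ell_f$. It follows that
$$\|V^{-1}\phi-h\|_V^2=\ell-2\sum_f\ell_f+\sum_f\ell_f=X.$$
In particular, $X\ge0$. Finally,
$$\phi^\top(\hat\theta-\theta)=h^\top g+(V^{-1}\phi-h)^\top g.$$
By (4) and Cauchy–Schwarz, the two terms have absolute values at most $\beta\sum_f\sqrt{\ell_f}$ and $\beta\sqrt{\nu X}$. ∎

### A.3 Accumulated Excess Leverage

**Lemma 2.** *For any weights and any initial segment of decisions,*
$$\sum_s\log\Big(1+\frac{\omega_sX_s}{1+\omega_s\sum_f\ell_{s,f}}\Big)\le\sum_s\sum_{f<f'}\omega_s^2\,\ell_{s,f}\,\ell_{s,f'}.$$

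*Proof.* Decision $s$ multiplies $\det V$ by $1+\omega_s\ell_s$. It multiplies $\det D$ by $\prod_f(1+\omega_s\ell_{s,f})$. Both determinants start at $1$. Fischer's inequality at the end of the segment gives
$$\sum_s\log(1+\omega_s\ell_s)\le\sum_s\sum_f\log(1+\omega_s\ell_{s,f}).$$
Subtract $\sum_s\log(1+\omega_s\sum_f\ell_{s,f})$ from both sides. The left side becomes the sum in the lemma. For the right side, nonnegative numbers $y_f$ satisfy
$$\sum_f\log(1+y_f)-\log\Big(1+\sum_fy_f\Big)\le\sum_{f<f'}y_fy_{f'}.$$
This follows by induction from $(1+y)(1+y')\le(1+y+y')(1+yy')$. ∎

### A.4 Proof of Theorem 1

Coverage follows from Lemma 1 and $|\mu_s(x)|\le r$. For the width bound, fix a nonempty initial segment with at most $\rho n_f$ levels of each factor. It contains at most $\rho^2M$ decisions, and $\nu\le\rho n$ throughout.

*Step 1: one fit.* Consider a fit with cap $\tau$. By (3),
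$$\omega_s\ell_{s,f}\le\tau n_f,\qquad \omega_s\sum_f\ell_{s,f}\le\tau n\le1.$$
Since $y\le2\log(1+y)$ on $[0,1]$, telescoping the determinants $\det D_v$ gives
$$\sum_s\omega_s\ell_{s,f}\le2\rho n_fdL. \tag{5}$$
If $\omega_s<1$, then $\sum_f\omega_s\ell_{s,f}/n_f=\tau$. Hence
$$\#\{s:\omega_s<1\}\le2r\rho dL/\tau. \tag{6}$$
Every term on the left of Lemma 2 is nonnegative. A term with $\omega_s=1$ is at least $\log(1+X_s/2)\ge\min(X_s,1)/3$. Therefore
$$\sum_{s:\omega_s=1}\min(X_s,1)\le3\sum_{f<f'}\tau n_f\sum_s\omega_s\ell_{s,f'}\le6\tau\rho MdL. \tag{7}$$

*Step 2: assigning decisions to fits.* Assign $s$ to the largest $j$ for which fit $j$ gives it weight $1$, if there is one. Let $S_j$ be the set assigned to $j$.

For $j<J$, fit $j+1$ downweights every member of $S_j$. Thus (6) gives
$$|S_j|\le4r\rho dL/\tau_j. \tag{8}$$
This also holds for $j=J$, because $|S_J|\le\rho^2M$ and $\tau_J\le1/M$.

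*Step 3: summation.* Let $s\in S_j$. Since $w_s\le r$ and $\beta\ge1$, the leverages of fit $j$ satisfy
$$w_s\le\beta\sum_f\sqrt{\ell_{s,f}}+r\beta\sqrt{\rho n\min(X_s,1)}.$$
Sum over $S_j$ by Cauchy–Schwarz. For the first term, use (5) and $|S_j|\le\rho^2M$. For the second, use (7) and (8), in whose product $\tau_j$ cancels. This gives
$$\sum_{s\in S_j}w_s\le C_r\,\beta\rho^{3/2}dL\sqrt{nM}.$$

Unassigned decisions are downweighted by fit $0$. By (6), they contribute at most $2r^2\rho ndL$. Each $n_f$ is at least $1/\rho$, so $2M=\sum_fn_f(n-n_f)\ge n/\rho$. Hence $\rho n\le\rho^{3/2}\sqrt{2nM}$, and this contribution obeys the same bound.

Finally, $J+1=O(L)$ and $\beta=O(\sqrt{dL})$. ∎

### A.5 Proof of Theorem 2

Work on the coverage event. Let $[l_s,u_s]$ be the selected treatment's interval multiplied by $\sigma_0$. If $p_s>p_-$, then $\mu_s(x_s)\ge l_s>0$. This proves caution.

The function $\Psi$ is increasing and $1$-Lipschitz. The choice of $\bar A_s$ gives $\max_a\mu_s(x_s(a))\le u_s$. The choice of $p_s$ gives $p_s\mu_s(x_s)\ge p_sl_s=\Psi(l_s)$. Thus
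$$\mathrm{reg}_s\le\Psi(u_s)-\Psi(l_s)\le2\sigma_0w_s,$$
and Theorem 1 gives the first bound.

For staged recruitment, take $n_f=K$ and $\rho=k/K$. The total regret through stage $k$ is at most $C\sigma_0d^{3/2}L^{5/2}k^{3/2}$. Stages in $[2^j,2^{j+1})$ therefore contribute $O(\sigma_0d^{3/2}L^{5/2}2^{j/2})$ to $\mathrm{Regret}_K$. Summing over $j$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

For part (b), let the reward be $Y_s$ under treatment and $0$ under control. Reveal $Y_s$ after every decision, which can only help the algorithm. Both parts then concern model (1).

We construct one null experiment. For each target cell $(i_0,t_0)$, we construct an alternative that is hard to distinguish from it.

### B.1 Bounded Dimension

Suppose that $d\le3\cdot2^{14}$. Use only one coordinate, with $x_s=1$ and standard Gaussian noise. In the null, time effects are zero and all user effects equal $\Delta=1/(10\sqrt T)$. The alternative changes the effect of user $i_0$ to $-\Delta$.

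The Kullback–Leibler divergence is at most $2T\Delta^2=0.02$. By Pinsker's inequality, the total variation distance is at most $0.1$. Under the null, the target interval therefore contains both $\pm\Delta$ with probability at least $0.7$. A cautious algorithm uses $p_-$ at the target with probability at least $0.8$.

Summing over targets proves both claims in this range. The argument applies to any schedule with at most $T$ observations per user.

### B.2 The Null Experiment

Now let $h=\lfloor(d-1)/3\rfloor\ge2^{14}$ and $L_0=\log(3N)$. Define
$$\chi=\min\{1,\sqrt{5L_0/h}\},\qquad \sigma=\frac{\min\{\sqrt{h/T},\,1/h\}}{20\sqrt{L_0}},\qquad \Delta=\frac{\sigma\sqrt h}{8\chi}.$$
Then
$$16\sigma\le\Delta\le1,\qquad \Delta\ge\frac{c}{L_0}\min\{1,d^{3/2}/\sqrt T\}. \tag{9}$$

Choose unit vectors $y_1,\dots,y_N\in\mathbb R^h$ with $|y_i^\top y_{i'}|\le\chi$ for $i\ne i'$. If $\chi<1$, normalized random sign vectors work with positive probability, since $N^2e^{-h\chi^2/2}<1$.

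Use the coordinates $\mathbb R^{2h}\times\mathbb R^h\times\mathbb R$. Time effects are zero. User $i$ has effect $(u_i,0,\Delta/2)$, where the $u_i$ are independent $\mathcal N(0,\sigma^2I)$ vectors. By Gaussian concentration, with probability at least $0.99$ all users satisfy
$$\|u_i\|\le\sigma(\sqrt{2h}+4\sqrt{L_0})\le1/2.$$
On this event, Assumption 2 holds for the effects.

Each feature of user $i$ is either $0$ or $\frac12(z,y_i,1)$ with $\|z\|\le1$. The noise is $\mathcal N(0,1/4)$. Given the past, the $u_i$ are independent Gaussians, with means $\hat u_i$ and precisions
$$\Sigma_i^{-1}=\sigma^{-2}I+\sum zz^\top,$$
where the sum runs over user $i$'s past nonzero features.

The trace of this precision is at most $2h/\sigma^2+T\le3h/\sigma^2$. Let $\Pi_i$ project onto eigenvectors for its $h$ smallest eigenvalues, with a fixed rule for ties. These eigenvalues are at most $3/\sigma^2$, so
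$$\Sigma_i\succeq(\sigma^2/3)\Pi_i. \tag{10}$$

To generate the next feature, draw $g\sim\mathcal N(0,\Pi_i)$ using fresh randomness. Put $\kappa=\sqrt h/4$. If $\|g\|<\kappa$, use the feature $0$. Otherwise use
$$z=\kappa g/\|g\|^2,\qquad\text{so that}\quad z^\top g=\kappa.$$
In the null, the entire design is independent of the $u_i$.

### B.3 The Alternative

Change the effect of time $t_0$ to $(0,-\Delta y_{i_0},0)$. Keep the null mechanism before time $t_0$ and for the feature of the target cell. Use zero features after the target.

For a user $i<i_0$ at time $t_0$, set $\varrho_i=\Delta y_i^\top y_{i_0}/\kappa$. Then $|\varrho_i|\le\sigma/2$. By (10), there is a jointly Gaussian pair $(e,g)$ with
$$g\sim\mathcal N(0,\Pi_i),\qquad e=\varrho_ig+e',\qquad e'\sim\mathcal N(0,\Sigma_i-\varrho_i^2\Pi_i),$$
where $e'$ is independent of $g$. The marginal law of $e$ is the posterior law of $u_i-\hat u_i$.

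The environment draws $g$ from its conditional law given $e=u_i-\hat u_i$, and forms the feature as before. If the feature is nonzero, it uses fresh Gaussian noise of variance $(1+\varrho_i^2\|z\|^2)/4$. Otherwise it uses the null noise. For every fixed $\theta$, this mechanism satisfies Assumption 3.

Given the past, $g$ has its null law. Given also $g$, with $\|g\|\ge\kappa$,
$$2Y-\Delta/2=z^\top\hat u_i+\underbrace{\varrho_i\kappa-\Delta y_i^\top y_{i_0}}_{=0}+z^\top e'+2\epsilon\ \sim\ \mathcal N(z^\top\hat u_i,\ z^\top\Sigma_iz+1).$$
This is exactly the null law.

Users are independent in both experiments, and user $i_0$ is unaffected before the target. Consequently, **the history, the target feature and $u_{i_0}$ have the same joint law in the two experiments.** We may evaluate events from both experiments on this common probability space.

### B.4 Conclusion

Let $E$ be the event that the target feature is nonzero and $|z^\top u_{i_0}|\le\Delta/4$. A chi-square Chernoff bound and Chebyshev's inequality give
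$$\Pr(E^c)\le(e/16)^{h/2}+16\sigma^2/\Delta^2\le1/8.$$
On $E$, the target effect is at least $\Delta/8$ in the null and at most $-\Delta/8$ in the alternative.

Averaged over the prior, a valid interval covers with probability at least $0.89$ in each experiment. With probability at least $7/8-0.22$, it therefore has half-width at least $\Delta/8$.

For a cautious algorithm, the alternative implies $\Pr(E,\ p_s>p_-)\le0.11$. In the null, its regret at the target is then at least $(p_+-p_-)\Delta/8$ with probability at least $7/8-0.11$.

Both probabilities remain above $1/2$ after intersecting with the null event that Assumption 2 holds. Sum over all targets and choose an admissible $\theta$ that attains at least the resulting average. Inequality (9) and $N\ge T$ complete the proof. ∎

## Appendix C. Proof of Theorem 4

In this appendix, constants may depend on $\gamma$, the clipping bounds and the perturbation distribution. They do not depend on $K$ or on the parameters $\lambda,\Delta\in(0,1]$, which are chosen at the end.

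### C.1 Construction

Write $K=8m$, where $4\mid m$. The networks are empty, the baseline and random effects are zero, and the working model is exact. Reward errors are independent uniform signs. Set $\theta^{\rm shared}=(0,\Delta)$.

There are three kinds of cells $e=(i,t)$.

- **Test cells** have $i$ even, $t$ odd and $i,t>3m$. Treatment 1 has feature $0$, and treatment 2 has feature $(0,1)$.
- **Type 2 cells** have $i\equiv t\pmod 2$. Their *direction* is $(0,1)$.
- **Type 1 cells** are all the others. Their direction is $(1,\lambda s_e/\sqrt K)$, with $s_e$ defined below.

In cells of types 1 and 2, both treatments have feature $b/\tilde\sigma_e$ times the direction, where
$$b=\tfrac12\min_{p\in[p_-,p_+]}\sqrt{p(1-p)}.$$
This is well defined because positive rescaling of a feature does not change RoME's treatment probability. All features have norm at most $1$.

The rescaled errors $\eta_e=\tilde\sigma_e(\tilde R_e-x_e^\top\theta^{\rm shared})/b$ are martingale differences with $c\le|\eta_e|\le C$.

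Set $s_e=0$ outside the block $\mathcal C=U\times H$, where $U$ contains the even $i\le m$ and $H$ contains the odd $t\in(2m,3m]$. For $i\in P=\{i\le m:i\equiv2\bmod4\}$, define
$$Z_i=\sum_{t\le m,\ t\text{ odd}}(\eta_{i,t}-\eta_{i+2,t}).$$
Within $\mathcal C$, set $s_e=\operatorname{sign}(Z_i)$ in row $i$ and $s_e=-\operatorname{sign}(Z_i)$ in row $i+2$, with $\operatorname{sign}(0)=1$. Each sign is known before it is used.

We analyze the *reference fit*, which omits the test cells. It equals RoME's fit until RoME first selects treatment 2 in a test cell. Divide its normal equations by $b^2$ and write $\gamma'=\gamma/b^2$.

Vectors $y\in\mathbb R^{2K+1}$ have a shared coordinate $y_0$, user coordinates $y_i$ and time coordinates $y'_t$. Define $z_{(i,t)}$ by $z_{(i,t)}^\top y=y_0+y_i+y'_t$. With all sums taken over past cells, put
$$V_j=\gamma'I+\sum_{\text{type }j}z_ez_e^\top,\qquad F=\frac{\lambda}{\sqrt K}\sum_{\mathcal C}s_ez_ez_e^\top,\qquad G=\frac{\lambda^2}K\sum_{\mathcal C}z_ez_e^\top,$$
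$$g_1=\sum_{\text{type }1}\eta_ez_e,\qquad g_2=\sum_{\text{type }2}\eta_ez_e+\frac\lambda{\sqrt K}\sum_{\mathcal C}s_e\eta_ez_e-\gamma'\Delta\mathbf e_0,$$
where $\mathbf e_0$ is the shared basis vector. The estimation error is
$$\bar V^{-1}\binom{g_1}{g_2},\qquad \bar V=\begin{pmatrix}V_1&F\\F&V_2+G\end{pmatrix}.$$

The matrices $V_1$ and $V_2$ are deterministic. When cell $(i,t)$ is reached, all other cells of $[1,i]\times[1,t]$ have been visited. Row $i$ has been visited exactly at the times before $t$, and column $t$ exactly by the users before $i$.

### C.2 Verification of the Assumptions

Only Assumptions 8 and 9 of Huch et al. require an argument. RoME's Gram matrix satisfies $V\succeq\gamma I$, so $\|\gamma\theta\|_{V^{-1}}\le\sqrt\gamma\,\Delta$. This gives Assumption 8.

Suppose that the square $[1,k]^2$ has been visited, where $2\le k\le m$. Fix $j\in\{1,2\}$. Choose parity classes of rows and columns in this square whose product has type $j$. Averaging over that product gives
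$$y_0=\operatorname{avg}(z_e^\top y)-\operatorname{avg}(y_i)-\operatorname{avg}(y'_t)=O(\|y\|_{V_j}/\sqrt k).$$
The data term of $V_j$ bounds the first average, and its ridge term bounds the other two.

If row $i$ has been visited through time $k$, averaging its type $j$ cells up to that time gives the same bound for $y_i$. The same holds for columns. Taking $k=\min(i-1,t-1,m)$ shows that, at cell $(i,t)$,
$$\|z_{(i,t)}\|^2_{V_j^{-1}}\le C/\min(i,t). \tag{11}$$
When $\min(i,t)\le2$, the ridge term alone gives (11).

Once any cell of $\mathcal C$ has been visited, the square $[1,m]^2$ is complete. Then
$$\sum_{\mathcal C}(z_e^\top y)^2\le C(K^2y_0^2+K\|y\|^2)\le CK\|y\|_{V_2}^2.$$
Hence, at all times,
$$G\preceq C\lambda^2V_2. \tag{12}$$

For $y=(y^1,y^2)$, we have $\|y^2\|_{V_2}^2\le\|y\|_{\bar V}^2$ and $\|y^1\|_{V_1}^2\le2\|y\|_{\bar V}^2+2\|y^2\|_G^2$. By (12), it follows that $\bar V\succeq c\operatorname{diag}(V_1,V_2)$.

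RoME's Gram matrix always dominates $b^2\bar V$. Thus (11) proves Assumption 9 on every sample path, which establishes part (a).

### C.3 Bias at the Test Cells

Fix a test cell $(i,t)$ and evaluate all quantities just before it. Put
$$z=z_{(i,t)},\qquad h=V_2^{-1}z,\qquad \alpha=V_1^{-1}g_1.$$
The vector $h$ is deterministic, and $\|h\|_{V_2}=O(K^{-1/2})$ by (11).

*Step 1: concentration.* For fixed $y$, Azuma's inequality and (12) show that the random part of $y^\top g_j$ is sub-Gaussian with scale $C\|y\|_{V_j}$. Its deterministic part is also $O(\|y\|_{V_j})$. Use a $1/2$-net of the unit sphere in dimension $2K+1$ and a union bound over test cells. With probability $1-o(1)$, every test cell satisfies
$$\|\alpha\|_{V_1}+\|g_2\|_{V_2^{-1}}\le C\sqrt K,\qquad |h^\top g_2|\le C\sqrt{(\log K)/K}. \tag{13}$$

Next, subtract from $\sum_PZ_i^2$ the squares of all its constituent errors. The difference is a sum of martingale increments with second moment $O(K^3)$. The subtracted squares total at least $cK^2$, so $\sum_PZ_i^2\ge cK^2/2$ with probability $1-o(1)$.

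Also $\mathbb EZ_i^4=O(K^2)$, so $\sum_PZ_i^4\le CK^3$ with probability at least $0.99$. On these events, Hölder's inequality gives
$$\sum_P|Z_i|\ge\frac{(\sum_PZ_i^2)^{3/2}}{(\sum_PZ_i^4)^{1/2}}\ge cK^{3/2}. \tag{14}$$

*Step 2: the leading term.* The error in the estimated effect of treatment 2 is
$$\mathrm{err}=z^\top S^{-1}(g_2-F\alpha),\qquad S=V_2+G-FV_1^{-1}F.$$
The matrix $\left(\begin{smallmatrix}V_1&F\\F&G\end{smallmatrix}\right)$ is positive semidefinite, so $FV_1^{-1}F\preceq G$. With (12), this gives
$$V_2\preceq S\preceq(1+C\lambda^2)V_2,\qquad \|F\alpha\|_{V_2^{-1}}\le C\lambda\|\alpha\|_{V_1}.$$
By (11) and (13), replacing $S$ by $V_2$ changes the error by $O(\lambda^2)$. Thus, uniformly over test cells,
$$\mathrm{err}=-\frac\lambda{\sqrt K}\sum_{\mathcal C}s_e(z_e^\top h)(z_e^\top\alpha)+O(\lambda^2)+o(1). \tag{15}$$

*Step 3: the coefficients $z_e^\top h$ are nearly a positive constant.* Let $\bar z$ be the average of $z_e$ over $\mathcal C$, and put $\kappa=\bar z^\top h$. We claim that
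$$\kappa\ge c/K,\qquad \sum_{\mathcal C}(z_e^\top h-\kappa)^2\le C/K. \tag{16}$$

For the second claim, let $\mathrm{SS}_U$ be the centered sum of squares of the user coordinates of $h$ over $U$. Define $\mathrm{SS}_H$ similarly for its time coordinates. The sum in (16) equals $\frac m2(\mathrm{SS}_U+\mathrm{SS}_H)$.

Each even column $t'\le m$ contributes at least $\mathrm{SS}_U$ to $\|h\|_{V_2}^2$, through the rows in $U$. Each odd row $i'\le m$ contributes at least $\mathrm{SS}_H$, through the columns in $H$. The sum is therefore at most $\|h\|_{V_2}^2\le C/K$.

For the first claim, put $\bar h=V_2^{-1}\bar z$. The averaging argument of Section C.2 gives $\|\bar h\|_{V_2}=O(K^{-1/2})$.

Let $y^\circ$ equal $1$ on even users, $-1$ on even times and $0$ elsewhere. It is orthogonal to every type 2 vector $z_e$, and $\bar z^\top y^\circ=1$. By Cauchy–Schwarz,
$$\bar z^\top\bar h\ge\|y^\circ\|_{V_2}^{-2}=1/(\gamma'K).$$

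Since $i\notin U$, the equation for user $i$ in $V_2\bar h=\bar z$ reads
$$\gamma'\bar h_i+\sum_{t'<t,\ t'\text{ even}}z_{(i,t')}^\top\bar h=0.$$
We have $|\bar h_i|=O(K^{-1/2})$, so the average of the summands is $O(K^{-3/2})$. The average of $z_e^\top\bar h$ over $U\times\{t'<t:t'\text{ even}\}$ is also $O(K^{-3/2})$, because this set contains order $K^2$ visited type 2 cells. Subtracting the two averages gives
$$\bar h_i-\operatorname{avg}_{i'\in U}\bar h_{i'}=O(K^{-3/2}).$$
The same argument for column $t$, using the odd rows $i'<i$, gives $\bar h'_t-\operatorname{avg}_{t'\in H}\bar h'_{t'}=O(K^{-3/2})$. Hence
$$\kappa=z^\top\bar h=\bar z^\top\bar h+O(K^{-3/2}),$$
which proves (16) for large $K$.

*Step 4: the signs correlate with $\alpha$.* The signs within each pair of rows are opposite. The shared and time coordinates therefore cancel:
$$\sum_{\mathcal C}s_ez_e^\top\alpha=\frac m2\sum_{u\in P}\operatorname{sign}(Z_u)(\alpha_u-\alpha_{u+2}). \tag{17}$$

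Let $T_u$ be the set of odd times visited so far by user $u$. Then $T_{u+2}\subset T_u$, and their difference has at most two elements. The number $k_u=\gamma'+|T_{u+2}|$ is deterministic and of order $K$. Subtracting the equations for users $u$ and $u+2$ in $V_1\alpha=g_1$ gives
$$k_u(\alpha_u-\alpha_{u+2})=\sum_{t'\in T_{u+2}}(\eta_{u,t'}-\eta_{u+2,t'})+\sum_{t'\in T_u\setminus T_{u+2}}(\eta_{u,t'}-z_{(u,t')}^\top\alpha).$$
Multiply by $\operatorname{sign}(Z_u)/k_u$ and sum over $u\in P$. The terms fall into four groups.

- Times $t'\le m$ contribute $\sum_P|Z_u|/k_u\ge c\sqrt K$, by (14).
- Time $t'=m+1$ contributes $O(1)$.
- At the later times in $T_{u+2}$, the sign is predictable. These terms form a martingale with $O(K^2)$ increments of size $O(1/K)$. Their sum is $O(\sqrt{\log K})$ at all test cells, with probability $1-o(1)$.
- The terms from $T_u\setminus T_{u+2}$ contribute $O(1+K^{-1/2}\|\alpha\|_{V_1})=O(1)$.

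Thus (17) is at least $cK^{3/2}$ for large $K$.

### C.4 Conclusion

By (13), (16) and Cauchy–Schwarz, replacing $z_e^\top h$ by $\kappa$ in (15) changes its value by $O(K^{-1/2})$. Steps 3 and 4 then show that, with probability at least $0.99-o(1)$,
$$\mathrm{err}\le-c_1\lambda+C_1\lambda^2+o(1)$$
at every test cell.

Choose $\lambda=\min\{1,c_1/(2C_1)\}$ and $\Delta=\min\{1,c_1\lambda/4\}$. The reference estimate of the effect of treatment 2 is then at most $-c_1\lambda/4+o(1)$, although the true effect is $\Delta>0$.

With probability $1-o(1)$, all perturbations satisfy $\|\zeta_{i,t}\|=O(\sqrt{\log K})$. By Section C.2, the perturbation at a test cell changes the estimated effect by
$$O\big(\beta_{i,t}\sqrt{(\log K)/K}\big)=o(1).$$
By induction over test cells, RoME's fit therefore remains the reference fit, and RoME always selects treatment 1.

There are order $K^2$ test cells. Each has regret $p_+\Delta$ and weight at least $1/K$, and every other cell has nonnegative regret. Hence $\mathrm{Regret}_K\ge cK$ with probability at least $0.9$ for large $K$. ∎
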